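# The Sharp Point-Sampling Threshold for Generic Multidimensional Dictionary Ensembles

Claude

*Autonomous unpublished manuscript*

We determine how many randomly placed samples identify all signals that are $\tau$-sparse in an unknown member of an ensemble of separable orthonormal dictionaries. The result concerns noiseless uniqueness for $m\times\cdots\times m$ data of any fixed order, as $m,\tau\to\infty$. It holds for almost every ensemble, whatever the number of dictionaries.

We find the threshold and its leading constant unless $2\tau$ lies within a factor $1-o(1)$ below a power of $m$. It is $(2+o(1))\tau$ when $\tau$ is a fixed non-integer power of $m$, or a fixed fraction, less than one half, of the data size. In these ranges point samples match arbitrary linear measurements to first order. Near the powers of $m$ the threshold rises by an explicit factor, at most logarithmic, which no separable basis can avoid. We also construct masks of $(2+O(1/m))\tau$ points that work for almost every ensemble at every sparsity.

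Additional Key Words and Phrases: compressed sensing, dictionary ensembles, Kronecker products, sharp thresholds, product expansion

## 1 INTRODUCTION

Light fields and light field videos have five or more dimensions, which makes an unstructured dictionary for them very large. Miandji, Hajisharif and Unger [2019] instead use a Multidimensional Dictionary Ensemble (MDE). Each member is a Kronecker product of small orthogonal matrices, and each data point is sparse in one member. Extending [Miandji et al. 2015], they reconstruct a data point from a random subset of its entries. To guide camera design, they ask when this reconstruction is unique.

Their theorem treats one signal at a time and assumes a mutual coherence condition. By the Welch bound, this condition requires at least $(2\tau-1)^2/2$ samples when at most half of the entries are observed. Improving the sparsity bound is left as future work.

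The benchmark is $2\tau$. That many generic dense measurements determine any finite union of $\tau$-dimensional subspaces [Blumensath and Davies 2009; Lu and Do 2008]. But a Kronecker dictionary has very few parameters, and a point sample reads only one entry. For a full Kronecker product of wide matrices, the spark is no larger than that of the worst factor [Jokar and Mehrmann 2009].

For one bounded orthonormal basis of $\mathbb R^N$, restricted isometry estimates give uniform recovery from $O(\tau\log^2\tau\log N)$ samples [Haviv and Regev 2017]. Chen et al. [2026] survey a recent bound of order $\tau\log\tau\log(N/\tau)$, due to Burstein et al., for entries of equal modulus. They also obtain linear sparsity for random supports at fixed sampling ratios.

The logarithms cannot be removed for every dictionary. The Walsh–Hadamard basis is separable, and over a wide range of $\tau$ it needs order $\tau\log\tau\log(N/\tau)$ random samples even for uniqueness [Błasiok et al. 2019]. We show that this behavior is exceptional among separable dictionaries. Unlike the restricted isometry results, ours give no noise bound or efficient decoder.

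The closest arguments come from coding theory. Kudekar et al. [2017] use symmetry and sharp thresholds to reach erasure capacity. Pfister et al. [2026] reach it at fixed rates for products of two random codes and for their duals. For the duals they first make the kernel small, then remove its dense words with extra samples and its sparse words with product expansion. Our proof has the same outline. It must, however, handle any number of factors, vanishing sampling ratios and all supports at once. We use the product expansion theorem of Kalachev and Panteleev [2025]. A coupon collector threshold also appears in the completion of a generic tensor of bounded rank [Hamaguchi and Tanigawa 2024].

Our contributions are the following:

- A sharp threshold for random point sampling of almost every MDE on a cube of fixed order, outside narrow ranges just below the powers of $m$ (Theorem 1).
- A matching lower bound that holds for every separable basis, even one chosen after the samples.
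- Explicit masks for every shape, which are optimal to first order on cubes of fixed order (Theorem 2).
- The same uniqueness guarantees for arbitrary dictionaries after generic separable rotations (Corollary 3).

### Notations

We write $[m]=\{1,\dots,m\}$, and logarithms are natural. The indicator of a point $x$ is $\delta_x$, and $\|f\|_0$ is the size of the support of $f$. An event holds *with high probability* (whp) if its probability tends to one as $m\to\infty$. Constants may depend on the order $n$.

## 2 DATA POINTS AND MASKS

A data point is a function on $[m_1]\times\cdots\times[m_n]$, and $N=\prod_j m_j$. For $J\subseteq[n]$, a *slice of type $J$* is obtained by fixing the coordinates in $J$. Its codimension is $|J|$. A *line* is a slice with one free coordinate.

A *separable rotation* is a matrix $g_1\otimes\cdots\otimes g_n$ with $g_j\in O(m_j)$. An MDE is a list of $K$ separable rotations, which includes the aggregate ensembles of [Miandji et al. 2019]. "Almost every" refers to the product of Haar measures on all factors.

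**Definition 1.** A *mask* is a subset $\Lambda$ of the grid. It *determines* a set of signals if restriction to $\Lambda$ is injective on that set. It is *$D$-universal* if, for each subspace $W\subseteq\mathbb R^N$ of dimension at most $D$, it determines $gW$ for almost every separable rotation $g$.

## 3 COMPRESSIVE POINT SAMPLING

Let all sides equal $m$. A mask can fail because one slice receives too few samples. It can also fail because too many samples fall in the same slices. The next definition accounts for both effects. Let

$$I(r,y)=r-y-y\log(r/y),\qquad 0\le y\le r,$$

be the Poisson rate function.

**Definition 2.** For an integer $1\le D<N$, write $D=um^k$, with $k$ an integer and $1\le u<m$. Define $v$ and $r\ge v$ by

$$v=m\log\frac1{1-u/m},\qquad I(r,v)=k\log m.$$

Set

$$t_*(D)=rm^k,\qquad s_*(D)=N\big(1-e^{-t_*(D)/N}\big).$$

### 3.1 Uniqueness Analysis

**Theorem 1.** *Fix $n\ge2$ and $0<\varepsilon<1/2$. Let $m\to\infty$ and $D\to\infty$, with $D<N$ and $u\le(1-\varepsilon)m$. Let $\Lambda$ be a uniformly random set of $s$ points of $[m]^n$.*

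*(a) If $s\ge(1+\varepsilon)s_*(D)$, then whp $\Lambda$ is $D$-universal.*

*(b) If $s\le(1-\varepsilon)s_*(D)$, then whp every Kronecker product of $n$ invertible $m\times m$ matrices has a nonzero $D$-sparse signal that vanishes on $\Lambda$.*

Designed masks avoid both slice effects.

**Theorem 2.** *Let $p_j\le m_j$ be pairwise coprime positive integers. For every $D$ there is an explicit $D$-universal mask with at most*

$$D\prod_{j=1}^n\Big(1+\frac2{m_j}\Big)\Big(1+\log\frac{m_j}{p_j}\Big)$$

*points. On $[m]^n$ this gives $(1+O(1/m))D$ points.*

**Corollary 3.** *Fix any real matrices $\mathbf A_1,\dots,\mathbf A_K$ with $N$ rows. Let $\Sigma_\tau$ be the set of signals that are $\tau$-sparse in at least one dictionary $g^{(i)}\mathbf A_i$. For almost all separable rotations $g^{(1)},\dots,g^{(K)}$:*

*(a) every $2\tau$-universal mask determines $\Sigma_\tau$;*

*(b) for every $(\tau+1)$-universal mask, every dictionary and every support of size at most $\tau$, almost every signal on that support is the only element of $\Sigma_\tau$ with its samples.*

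The proofs are in the supplementary material.

Taking each $\mathbf A_i$ to be the identity gives almost every MDE. A nonzero $2\tau$-sparse signal is a difference of two distinct $\tau$-sparse signals. Hence, under the hypotheses of Theorem 1, **$s_*(2\tau)$ is the sharp threshold for uniform uniqueness in almost every MDE, independently of $K$.** Above it, the decoder of Miandji et al. recovers every signal in $\Sigma_\tau$, provided that it finds the sparsest exact fit over all dictionaries.

## 4 PARAMETER ANALYSIS

Write $2\tau=um^k$, with $\tau\to\infty$. Definition 2 gives the following values, where $c>0$ and $0<\alpha<1$ are fixed.

| Range | $s_*(2\tau)$ to first order |
|---|---|
| $k=0$, $u=o(m)$ | $2\tau$ |
| $k\ge1$, $u=o(\log m)$ | $km^k\log m$ |
| $k\ge1$, $u\sim c\log m$ | $ym^k\log m$, where $y>c$ and $I(y,c)=k$ |
| $\log m\ll u\ll m$ | $2\tau$ |
| $k\le n-2$, $u\sim\alpha m$ | $2\tau\cdot\frac1\alpha\log\frac1{1-\alpha}$ |
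| $k=n-1$, $u\sim\alpha m$ | $2\tau$ |

**Remark 1.** To first order, mask design improves on random sampling only near $2\tau=m,m^2,\dots,m^{n-1}$. At $2\tau=m^k$ it saves a factor $k\log m$.

**Remark 2.** Exactly $2\tau$ designed samples do not always suffice. Take $m=6$, $n=4$ and $\tau=18$. An unsampled slice of codimension two supports a $36$-sparse signal. A mask of $36$ points that met all such slices would be a pair of orthogonal Latin squares of order six, and no such pair exists [Tarry 1900].

## 5 CONCLUSIONS AND FUTURE WORK

For generic ensembles on large cubes, and in the range of Theorem 1, the slice obstructions account for the whole first-order cost of random point sampling. The unknown choice of dictionary adds nothing to it.

We have not determined the threshold when $2\tau$ is within a factor $1-o(1)$ below a power of $m$, or for random masks on unequal sides. The theorems also do not certify a particular trained ensemble, although they apply after almost every small separable perturbation of it. Quantitative stability near the threshold remains open.

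---

# SUPPLEMENTARY MATERIAL

Section A reduces arbitrary subspaces to lower sets, and Section B proves Theorem 2. Section C shows that random samples leave a kernel of small dimension. Section D describes signals with small support. Section E combines these facts to prove Theorem 1(a), and Section F proves Theorem 1(b).

## A REDUCTION TO LOWER SETS

A basis $b_1,\dots,b_m$ of $\mathbb C^m$ is *hyperbolic* if $b_a^Tb_{a'}$ is $1$ when $a+a'=m+1$ and $0$ otherwise. A subset $T$ of the grid is *lower* if it is closed under decreasing coordinates. Given a hyperbolic basis in each mode, put

$$W(T)=\operatorname{span}\{b^{(1)}_{a_1}\otimes\cdots\otimes b^{(n)}_{a_n}:a\in T\}.$$

For lower $T$, this depends only on the flags $F_a=\operatorname{span}(b_1,\dots,b_a)$. The *kernel* of a set of samples is the subspace of $W(T)$ that vanishes on them.

Hyperbolic bases form two $SO(m,\mathbb C)$-orbits. These are exchanged by changing the sign of one coordinate, which affects no ranks or supports. We therefore work in one orbit, an irreducible variety. *Generic* bases lie outside a proper subvariety, which we may enlarge finitely many times. They minimize all kernel dimensions simultaneously, in every subset of the modes.

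We use two special choices.

*Fourier bases.* The vectors $b_a(x)=m^{-1/2}\exp\big(2\pi i x(a-\tfrac{m+1}2)/m\big)$ form a basis that is both hyperbolic and unitary.

*Polynomial flags.* Choose distinct nodes $z_1,\dots,z_m$ and weights with $c_x^2=\prod_{y\ne x}(z_x-z_y)^{-1}$. Lagrange interpolation gives $\sum_x c_x^2P(z_x)=0$ whenever $\deg P\le m-2$. Thus the spaces

$$F_a=\{(c_xP(z_x))_x:\deg P<a\}$$

satisfy $F_a^\perp=F_{m-a}$, so they are the flag of a hyperbolic basis. The weights do not affect vanishing.

Distinct monomials are linearly independent, so polynomial flags give the following fact.

> **(A1)** For generic bases and lower $T$, any $|T|$ points that differ pairwise in every coordinate determine $W(T)$.

Indeed, the nodes can be chosen to make these points generic in affine space.

The next lemma is a form of algebraic shifting [Kalai 2002] for the orthogonal group.

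**Lemma 4.** *Suppose that, for each lower $T$ with $|T|\le D\prod_j(1+2/m_j)$, the mask $\Lambda$ determines $W(T)$ for some hyperbolic bases. Then $\Lambda$ is $D$-universal.*

*Proof.* Complexify $W$, and consider the closure of its orbit under $G=\prod_jSO(m_j,\mathbb C)$ in the Grassmannian. A connected solvable algebraic group acting on a nonempty projective variety has a fixed point [Borel 1991, Theorem 10.4]. So the closure contains a space $W_0$ fixed by the upper triangular subgroup, taken with respect to fixed hyperbolic bases.

The diagonal torus has distinct characters on the tensor basis. Hence $W_0=W(T_0)$ for some $T_0$ with $|T_0|\le D$.

Suppose $a<a'$ and $a+a'\ne m_j+1$. The triangular Lie algebra in mode $j$ contains the map

$$b_{a'}\mapsto b_a,\qquad b_{m_j+1-a}\mapsto-b_{m_j+1-a'},$$

which is zero on the other basis vectors. So $T_0$ is closed under lowering $a'$ to $a$. Composing two such moves gives every lowering except $m_j/2+1\to m_j/2$.

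Filling this possible gap multiplies the size of each column by at most $1+2/m_j$, and preserves the permitted lowerings in the other modes. Thus $T_0$ lies in a lower set covered by the hypothesis. It follows that $\Lambda$ determines some $G$-translate of $W_0$.

Being determined by $\Lambda$ is a Zariski open condition, so $\Lambda$ determines some $G$-translate of $W$. The corresponding minor is a nonzero regular function on $G$. The connected real group $\prod_jSO(m_j)$ is Zariski dense in $G$, so this function vanishes on a Haar null subset of it. Coordinate sign changes handle the other components. ∎

**Proof of Corollary 3.** For fixed subspaces $W,W'$ and $i\ne i'$,

$$g^{(i)}W+g^{(i')}W'=g^{(i)}\big(W+(g^{(i)})^{-1}g^{(i')}W'\big).$$

The relative rotation is independent of $g^{(i)}$. There are finitely many masks and supports. By Fubini's theorem, almost surely every $D$-universal mask determines every span of at most $D$ atoms taken from one or two dictionaries. This proves (a).

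For (b), let $V,V'$ each be spanned by at most $\tau$ atoms of one dictionary. If $V\subseteq V'$, no ambiguity between them arises, because $\Lambda$ determines $V'$. Otherwise some atom $a$ of $V$ lies outside $V'$. Since $\Lambda$ determines $V'+\mathbb Ra$, we have $a|_\Lambda\notin V'|_\Lambda$. So the elements of $V$ whose samples are matched in $V'$ form a proper subspace of $V$. ∎

## B PROOF OF THEOREM 2

The construction combines coprime Fourier indexing [Good 1958] with test sets of hyperbolic cross type [Dress and Grabmeier 1991].

Put $D'=D\prod_j(1+2/m_j)$. Split mode $j$ into the ordered blocks $[p_j],\{p_j+1\},\dots,\{m_j\}$. A product $Q$ of blocks fixes $x_j=i_j>p_j$ for $j$ in some set $J$, and has $x_j\in[p_j]$ for $j\notin J$. In each such $Q$, sample the points with

$$x_j\equiv t\pmod{p_j}\quad(j\notin J),\qquad 1\le t\le D'\Big/\prod_{j\in J}i_j.$$

The total number is at most $D'\prod_j\big(1+\sum_{p_j<i\le m_j}1/i\big)$, which is within the stated bound.

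Use polynomial flags whose first $p_j$ nodes are $z_x=e^{2\pi ix/p_j}$. As a basis of the flag, take $P_a(z)=z^{a-1}$ for $a\le p_j$ and $P_a(z)=\prod_{x<a}(z-z_x)$ for $a>p_j$. Each $P_a$ vanishes on the blocks preceding the block of $a$.

Let $T$ be lower with $|T|\le D'$, and let $0\ne f\in W(T)$. Among the products of blocks that carry a nonzero coefficient of $f$, choose $Q$ minimal in the product order. Only coefficients in $Q$ contribute to $f|_Q$. Since $T$ is lower, there are at most $D'/\prod_{j\in J}i_j$ of them.

Up to nonzero factors, the samples in $Q$ are

$$\sum_{a\in T\cap Q}\gamma_a\,\exp\Big(2\pi it\sum_{j\notin J}\frac{a_j-1}{p_j}\Big),$$

where the $\gamma_a$ are not all zero. By coprimality the frequencies are distinct modulo one. The Vandermonde determinant shows that some sample is nonzero, so Lemma 4 applies.

For a cube with $m$ large, take $p_j=1+(\lfloor m/n!\rfloor-j)\,n!=m-O(1)$. A prime dividing two of these numbers divides $(j-j')\,n!$, and hence divides $n!$. This is impossible because $p_j\equiv1\pmod{n!}$. ∎

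## C THE KERNEL HAS SMALL DIMENSION

**Proposition 5.** *Fix $1\le\kappa\le n$ and $\varepsilon>0$. Suppose that, as $m\to\infty$,*

$$\frac{w}{m^{\kappa-1}}\to\infty,\qquad w\le(1-\varepsilon)m^\kappa,\qquad t\ge(1+\varepsilon)\,m^\kappa\log\frac1{1-w/m^\kappa}.$$

*For generic bases, $t$ independent uniform samples leave a kernel of expected dimension $o(w)$, uniformly over lower $T\subseteq[m]^n$ with $|T|\le w$.*

We use Friedgut's junta theorem for finite product spaces [O'Donnell 2014, Section 10.3]:

> Consider a Boolean function of i.i.d. variables whose values all have probability at least $a>0$. If its total influence is at most $B$, then it agrees with probability at least $1-\zeta'$ with a function of at most $C(a,B,\zeta')$ of the variables.

Here the influence of a variable is the probability that resampling it changes the function.

*Proof.* Enlarge $T$ to size $w$, and take $t$ as small as permitted. Then $w\le t=O(w)$. Fix $\zeta>0$. It suffices to show that every subsequence has a further subsequence on which the expected kernel dimension is $O(\zeta w)$, with a constant depending only on $n$. So we pass to subsequences freely, and assume $w/m^\kappa\to\alpha$. It also suffices to exhibit one choice of hyperbolic bases.

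**Step 1: separating scales.** We may assume that the law of $a/m$, for $a$ uniform in $T$, converges weakly. Choose $\eta_0>0$ so that the limit gives mass less than $\zeta$ to the points with a coordinate in $(0,\eta_0]$. Then there is $\ell=o(m)$, with $\ell\to\infty$, such that at most $\zeta w$ elements of $T$ have a coordinate in $(\ell,\eta_0m]$. Call the indices in $[\ell]$ *small*.

Fix an even $d\ge1/(\eta_0\zeta)$, and put $R=(2d)^\kappa$. By Dirichlet's theorem, fix a prime $q\equiv d+1\pmod{2d}$ that exceeds $1/\zeta$ and is large enough for Step 5. Let $M$ be the largest multiple of $2R+1$ with $Mq\le m$. Put $L=M(q-1)/d$, so that $m/(2d)\le L\le m/d$ for large $m$.

The *blocks* are the $d/2$ consecutive intervals of length $L$ starting at $\ell+1$, together with their mirror images under $a\mapsto m+1-a$. A *brick of type $J$* is a product of blocks in the modes of $J$ and single small indices in the other modes.

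All but $O(\zeta w)$ elements of $T$ lie in bricks contained in $T$. Apart from the elements with a coordinate in $(\ell,\eta_0m]$, there are two losses.

- At most $m/q+o(m)$ indices are neither small nor in a block, and they all exceed $m/4$. The layer $a_j=b$ of a lower set has at most $w/b$ elements, so these indices cost $O(\zeta w)$.
- Suppose that the non-small coordinates of $a\in T$ exceed $\eta_0m$, and that its brick is not contained in $T$. Adding $L$ to these coordinates one at a time eventually leaves $T$. So one of at most $2^n$ shifts of $a$ is among the last $L$ elements of a column of $T$ longer than $\eta_0m$. There are at most $nLw/(\eta_0m)\le n\zeta w$ such elements.

Let $P_J$ be the union of the type $J$ bricks contained in $T$, and put $w_J=|P_J|$. Discard the types with $w_J<\zeta w$.

Every remaining type has $L^{|J|}\le w$, and hence $|J|\le\kappa$. If $|J|=\kappa$, then $\alpha>0$, and every small index occurring in $P_J$ is at most $w/L^\kappa\le R$.

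**Step 2: choosing the bases.** Identify the first $Mq$ coordinates with $G_0=\mathbb Z_M\times\mathbb Z_q$, and identify $G_0$ with its character group. Let $\Gamma\le\mathbb Z_q^\times$ have index $d$. Its order is odd, so its cosets come in pairs $\pm\gamma\Gamma$.

Assign frequencies $\pi(a)$ with $\pi(m+1-a)=-\pi(a)$, as follows.

- Each block maps bijectively onto a set $\mathbb Z_M\times\gamma\Gamma$, with different cosets for different blocks.
- A small index $a$ maps to $(\xi_a,0)$. For $a\le R$, take $\xi_a=aM/(2R+1)$. Choose the other $\xi_a$ uniformly at random, subject to $\pm\xi_1,\dots,\pm\xi_\ell$ being $2\ell$ distinct elements.

The normalized characters, extended by zero, satisfy the hyperbolic relations. Complete them with a hyperbolic basis of their orthogonal complement, placed at the middle indices.

All but $o(t)$ samples fall in $G_0^n$ whp. After decreasing $\varepsilon$, we may therefore assume that the samples are uniform on $G_0^n$. Define

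$$\omega_{JJ'}(h)=\#\{(a,a')\in P_J\times P_{J'}:\pi(a')-\pi(a)=h\}.$$

We claim that $\xi$ can be fixed so that

$$\max_h\omega_{JJ'}(h)=o(w)\quad(J\ne J'),\qquad \sum_h\omega_{JJ}(h)^2=o(w^3)\quad(|J|<\kappa).\tag{1}$$

For the first bound, suppose that $j\in J\setminus J'$. Given $h$, there are at most $\ell$ possibilities for $a_j$. Each layer of $P_J$ in mode $j$ has at most $w/L$ elements, and $a$ determines $a'$. So the count is at most $\ell w/L=o(w)$.

The second sum counts the triples $(a,b,c)\in P_J^3$ with $\pi(a)-\pi(b)+\pi(c)\in\pi(P_J)$. At most $w^2m^{|J|}(R+2)^n=o(w^3)$ triples have $b_j\in\{a_j,c_j\}\cup[R]$ for all $j\notin J$.

For any other triple, choose $j\notin J$ violating this condition, and condition on all $\xi_i$ with $i\ne b_j$. Then $\xi_{b_j}$ is uniform on at least $M-2\ell-2$ values. At most $\ell+2$ of them put $\xi_{a_j}-\xi_{b_j}+\xi_{c_j}$ in $\{\xi_1,\dots,\xi_\ell\}$. The expected count is therefore $o(w^3)$, which proves (1).

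**Step 3: decoupling the types.** Let $\varphi_J(x)$ have entries $w^{-1/2}\chi(x)$ for $\chi\in\pi(P_J)$, and zero entries at the other frequencies. Put $\varphi=\sum_J\varphi_J$, so that $\|\varphi\|\le1$. Fix $\lambda\ge1$, and consider

$$\Phi=\log\det\Big(\mathbf I+\lambda\sum_{i\le t}\varphi(x_i)\varphi(x_i)^*\Big).$$

Adding a vector $y$ to such a sum increases the logarithm by $\log(1+\lambda y^*Ay)$. Here $A$ is the inverse of the matrix before the addition, so $0\preceq A\preceq\mathbf I$ and $\|A\|_F^2\le w$.

The Fourier coefficient of $x\mapsto\varphi_J(x)^*A\varphi_{J'}(x)$ at $h$ is $c_h/w$, where $c_h$ is a sum of $\omega_{JJ'}(h)$ entries of $A$. Different $h$ use disjoint entries. By Parseval, Cauchy–Schwarz and (1), for $J\ne J'$,

$$\mathbb E_x|\varphi_J^*A\varphi_{J'}|^2\le\frac{\max_h\omega_{JJ'}(h)}{w}=o(1).$$

Consequently, uniformly in $A$,

$$\mathbb E_x\log(1+\lambda\varphi^*A\varphi)\ge\mathbb E_x\log(1+\lambda\varphi_J^*A\varphi_J)-o(1).$$

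Allot $t_J=\lfloor tw_J/w\rfloor\ge w_J$ samples to type $J$. As in Lindeberg's method, replace $\varphi$ by the allotted $\varphi_J$ one sample at a time, and drop the unallotted samples. The final matrix is block diagonal. Hence

$$\mathbb E\Phi\ge\sum_J\mathbb E\Phi_J-o(w),\tag{2}$$

where $\Phi_J$ is formed from $t_J$ samples of $\varphi_J$.

**Step 4: types with $|J|<\kappa$.** We use concentration of quadratic forms, as in [Bai and Zhou 2008]. Let $A$ be the inverse matrix on $\mathbb C^{w_J}$ after $i<w_J$ samples. Then $c_0=\operatorname{tr}A\ge w_J-i$.

For $h\ne0$, translating all samples multiplies $c_h$ by a nontrivial character, so $\mathbb Ec_h=0$. Also $c_h=\operatorname{tr}(AS_h)$ for a partial permutation matrix $S_h$. Deleting a sample changes $A$ by a rank one matrix of norm at most one. The Efron–Stein inequality therefore gives $\mathbb E|c_h|^2\le w$.

Fix $\beta>0$. By (1), only $o(w)$ frequencies have $\omega_{JJ}(h)>\beta w$. Use the last bound for these, and Cauchy–Schwarz for the others. For a new sample this gives

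$$\mathbb E\,\big|\varphi_J^*A\varphi_J-\operatorname{tr}A/w\big|^2\le\beta+o(1).$$

Since $\beta$ is arbitrary, and $w_J!/w^{w_J}\ge e^{-w}$,

$$\mathbb E\Phi_J\ge\sum_{i<w_J}\log\frac{\lambda(w_J-i)}w-o(w)\ge w_J\log\lambda-w-o(w).\tag{3}$$

**Step 5: types with $|J|=\kappa$.** Here $\pi(P_J)$ has the form $\mathbb Z_M^J\times\Theta$, where $\Theta$ is a set of characters of $\mathbb Z_q^\kappa\times\mathbb Z_{2R+1}^{n-\kappa}$. The set $\Theta$ is invariant under multiplication of its first $\kappa$ coordinates by $\Gamma$. Along a subsequence it is fixed, and

$$p_0:=|\Theta|/q^\kappa=\lim w_J/m^\kappa\in[\zeta\alpha,\alpha].$$

The Fourier transform on $\mathbb Z_M^J$ splits the matrix into $M^\kappa$ diagonal blocks, which we call cells. A sample affects just one cell. There it contributes the vector $(M^\kappa/w)^{1/2}\psi(z,y)$, where $\psi(z,y)=(\chi(z,y))_{\chi\in\Theta}$. Its *position* $z\in\mathbb Z_q^\kappa$ and its *label* $y\in\mathbb Z_{2R+1}^{n-\kappa}$ are uniform.

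Keep only the first sample at each position. In the limit, the positions of a cell are occupied independently. By concavity, the probability of occupation is at least

$$1-(1-\alpha)^{(1+\varepsilon)p_0/\alpha}\ge(1+2\varepsilon_1)p_0,\qquad\text{where}\quad 1+2\varepsilon_1=\frac{1-(1-\alpha)^{1+\varepsilon}}\alpha>1.$$

We show that the expected rank of a cell is at least $(1-\zeta)|\Theta|$, following the strategy of [Kudekar et al. 2017]. At occupation probability $p$, let $\mu(p)$ be the probability that $\psi(0,0)$ is spanned by the vectors at the other positions. By translation symmetry, this probability is the same for every $(z,y)$.

The vectors not spanned by the others are independent, so $pq^\kappa(1-\mu(p))\le|\Theta|$. By the mean value theorem, some $p\in[(1+\varepsilon_1)p_0,(1+2\varepsilon_1)p_0]$ therefore satisfies

$$\mu(p)\ge\frac{\varepsilon_1}{1+\varepsilon_1},\qquad\mu'(p)\le\frac1{\varepsilon_1p_0}.$$

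The derivative $\mu'$ is the sum, over positions, of the probability that filling that empty position with a random label creates the event. So the event has total influence at most $2\mu'$. The probabilities of the states of a position are bounded below independently of $q$.

Fix $\zeta'>0$ with $3\zeta'<\min\{\zeta,\varepsilon_1/(1+\varepsilon_1)\}$. By the junta theorem, the indicator of the event is $\zeta'$-close to a Boolean function $Y$ of a set $Q$ of positions, with $|Q|$ bounded independently of $q$ and $\Theta$.

The group $\Gamma$ preserves the event and acts freely on the nonzero positions. For large $q$ we have $|\Gamma|>|Q|^2$, so some $\gamma Q$ is disjoint from $Q$. Thus $Y$ is $2\zeta'$-close to an independent copy of itself, and its mean is within $2\zeta'$ of $0$ or $1$. The lower bound on $\mu$ excludes the first case. Hence $\mu(p)\ge1-\zeta$.

The vectors $\psi(z,y)$ form a tight frame with equal norms. So the relative codimension of any subspace is at most the fraction of these vectors lying outside it. This proves the rank claim at $p$, and by monotonicity at all larger occupation probabilities.

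A cell has only finitely many configurations, and $M^\kappa/w$ is bounded below. Its nonzero eigenvalues are therefore bounded below independently of $m$. It follows that

$$\mathbb E\Phi_J\ge(1-\zeta-o(1))\,w_J\log\lambda-Cw,\tag{4}$$

with $C$ independent of $m$ and $\lambda$.

**Step 6: conclusion.** Since $\log(1+\lambda x)\le\log\lambda+x$, we have $\Phi\le\text{rank}\cdot\log\lambda+t$. By (2)–(4), the expected rank of the samples is at least

$$\big(1-O(\zeta)-C'/\log\lambda-o(1)\big)w,$$

where $C'$ does not depend on $\lambda$. Let $m\to\infty$, and then $\lambda\to\infty$. ∎

## D SIGNALS WITH SMALL SUPPORT

Fix $0<\eta<1/4$, and let $m$ be large. Let $m_0$ be the even number among $\lfloor(1-\eta)m\rfloor$ and $\lfloor(1-\eta)m\rfloor+1$. Put $C_j=F^{(j)}_{m_0}$, and let $H_j:\mathbb C^m\to\mathbb C^m/C_j$ be the quotient map. Write $H_J$ for the application of $H_j$ in every mode $j\in J$.

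A *line word* is an element of $C_j$ placed on a line in direction $j$. The kernel of $H_{[n]}$ is the span of the line words. A tuple of codes of length $m$ is *$\rho$-expanding* if each $f$ in this span is a sum of at most $\|f\|_0/(\rho m)$ line words. We use the following consequence of [Kalachev and Panteleev 2025, Theorem 2]:

> For each $n$ and $R_0<1$ there is $\rho>0$ such that, for every length and all prescribed code dimensions of rate at most $R_0$, a $\rho$-expanding $n$-tuple exists over some finite field of characteristic two.

**Lemma 6.** *There is $C=C(n,\eta)$ such that generic hyperbolic bases have the following property. For each $S\subseteq[m]^n$ there is a set of at most $C(|S|/m+m^{n-2})$ lines such that every $f\in\ker H_{[n]}$ supported in $S$ is a sum of line words on those lines.*

*Proof.* We first recall two arguments of Kalachev and Panteleev. Call $X$ *closed* if each line either lies in $X$ or meets it in fewer than $\rho m$ points. Consider the property

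> $(G_\rho)$ For every closed $X$, each element of $\ker H_{[n]}$ supported in $X$ is a sum of line words on lines contained in $X$.

*Expansion implies $(G_\rho)$.* Choose a decomposition with the least number $\nu$ of lines not contained in $X$, and suppose $\nu>0$. The sum of the words on those lines is supported in $X$, so it has fewer than $\rho m\nu$ nonzero entries. Expansion rewrites it using fewer than $\nu$ lines, a contradiction.

*$(G_\rho)$ implies the lemma with $O_\rho(|S|/m)$ lines, and hence expansion.* Put $\beta=2^{-n}\rho$. Call a slice $\sigma$ heavy if $S$ has density at least $\beta^{\dim\sigma}$ in it. Let $X$ be the union of the heavy slices. Then $S\subseteq X$ and $|X|\le2^n\beta^{-n}|S|$.

Take a line not contained in $X$. Any heavy slice meeting it must fix its direction. For each such type, the $m$ slices meeting the line partition a slice that contains the line, and that slice is not heavy. So fewer than $\beta m$ of them are heavy. Thus $X$ is closed. It contains at most $n|X|/m$ lines, as required.

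*$(G_\rho)$ is a condition on minors.* For fixed $X$, add the rank of the columns of $H_{[n]}$ indexed by $X$ to the rank of the line words inside $X$. The sum is at most $|X|$, with equality exactly when $X$ has the required property. So $(G_\rho)$ is Zariski open.

After permuting coordinates, write the generator and check matrices as $[\mathbf I\ \ Y]$ and $[-Y^T\ \ \mathbf I]$. The relevant minors are integer polynomials in the entries of the matrices $Y$. A polynomial that is nonzero in characteristic two is also nonzero over $\mathbb C$. Hence generic complex codes of rates at most $R_0$ satisfy $(G_\rho)$, and are expanding.

It remains to impose the constraint that $C_j^\perp$ be isotropic.

*Even $m$.* Write vectors as $(y,y')\in\mathbb C^{m/2}\times\mathbb C^{m/2}$, and put $y^\pm=y\pm iy'$. In each mode, take full rank matrices $H^\pm$ of size $\frac{m-m_0}2\times\frac m2$ with $H^+(H^-)^T=0$. Define the code by

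$$H^+y^+=0,\qquad H^-y^-=0.$$

Its dual is isotropic, so the code is $F_{m_0}$ for some hyperbolic basis.

The pairs of orthogonal row spaces form an irreducible variety that projects onto each of the two Grassmannians. For a generic choice of pairs, all $2^n$ tuples $(\ker H_1^\pm,\dots,\ker H_n^\pm)$ are therefore expanding.

In the coordinates $y^\pm$, the space $\ker H_{[n]}$ is the direct sum of the corresponding $2^n$ spaces. The coordinate change multiplies support sizes and numbers of lines by at most $2^n$. So our tuple is expanding, with a constant depending only on $n$ and $\eta$. Openness now gives $(G_\rho)$ for generic hyperbolic bases, with some $\rho=\rho(n,\eta)$.

*Odd $m$.* Consider codes of length $m+1$ and dimension $m_0$ with isotropic dual. Deleting the last coordinate generically gives such a code of length $m$. This map is dominant, because it is $SO(m,\mathbb C)$-equivariant and its target is a single orbit. So generic $C_j$ arise from generic codes of even length.

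Write $f$ as a sum of line words, and extend each to length $m+1$. The result is supported in $S$ together with at most $n(m+1)^{n-1}$ boundary points. Apply the even case, and restrict to $[m]^n$. ∎

We take the bases generic enough that Lemma 6 holds for every subset of the modes.

Call a lower set *rounded* if it is a union of boxes $\prod_j[z_j]$ with each $z_j$ of the form $\lfloor(1-\eta)^im\rfloor$, $i\ge0$. There are $\exp(O(\log^nm))$ rounded sets. Rounding columns upward, one mode at a time, places any lower $T$ in a rounded set of size at most $(1-\eta)^{-n}|T|$.

For rounded $T$, let

$$T_J=\{a\in[m]^{J^c}:[m]^J\times\{a\}\subseteq T\},\qquad\text{so that}\quad |T_J|\le|T|/m^{|J|}.$$

A *local word* on the slice $\sigma=\{x\}\times[m]^{J^c}$ is a signal $\delta_x\otimes h$ with $h\in W(T_J)$. It is also a local word on every slice containing $\sigma$. In particular, it belongs to $W(T)$.

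**Lemma 7.** *For generic bases and rounded $T$, every local word $f$ on a slice $\sigma$ is a sum of local words on subslices of $\sigma$ whose sizes total at most $C_0(\|f\|_0+|\sigma|/m)$. Here $C_0=C_0(n,\eta)$.*

*Proof.* Each $T_J$ is rounded, so we may assume that $\sigma$ is the whole grid. Process the sets $J\subseteq[n]$ in order of decreasing size. At each stage we subtract local words of type $J$ to make $H_Jf=0$, keeping this equation for the sets already processed. After the stage $J=\emptyset$ the remainder is zero.

Consider the stage $J$, and let $\delta$ be the density of the support of the current $f$. If $a\in T$ has $a_j>m_0$ for all $j\in J$, then $a_{J^c}\in T_J$, because $T$ is rounded. Also $H_{J\cup\{j\}}f=0$ for each $j\notin J$. Therefore

$$H_Jf\in\Big(\bigotimes_{j\in J}\mathbb C^m/C_j\Big)\otimes V,\qquad V=W(T_J)\cap\bigotimes_{j\notin J}C_j.\tag{5}$$

We next find $f'$ with $H_Jf'=H_Jf$, supported in a set $X\times[m]^{J^c}$ of density $O(\delta+1/m)$. Start with $f'=f$ and $S=\operatorname{supp}f$, and treat each $j\notin J$ in turn.

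Since $H_{J\cup\{j\}}f'=0$, Lemma 6 applies in each section whose free modes are $J\cup\{j\}$. Choose the same lines whenever the sections of $S$ are equal. Discard the line words whose directions lie in $J$, since $H_J$ annihilates them. Replace $S$ by the union of the chosen lines in direction $j$.

The new $S$ is a cylinder in direction $j$ and in all directions treated earlier. Its density is at most a constant times the sum of the old density and $1/m$. After all $j\notin J$ have been treated, we have the required $f'$.

Choose $X'\subseteq X$ so that the vectors $H_J\delta_x$, $x\in X'$, form a basis of the span of those with $x\in X$. By (5),

$$H_Jf=\sum_{x\in X'}H_J\delta_x\otimes h_x\qquad\text{with }h_x\in V.$$

Subtract the local words $\delta_x\otimes h_x$. Each earlier set $J'$ contains some $j\notin J$, and $H_j$ annihilates $h_x$. So $H_{J'}f$ remains zero.

The slices used have total density $O(\delta+1/m)$, and so does the new support. There are only $2^n$ stages, which proves the lemma. ∎

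## E PROOF OF THEOREM 1(a)

We use a Poisson process of total intensity $t$, which gives each point an independent $\mathrm{Poisson}(t/N)$ number of samples. The occupied set is uniform given its size. That size is concentrated around $N(1-e^{-t/N})$, a concave function of $t$ that vanishes at zero. By monotonicity, and after halving $\varepsilon$, it suffices to prove the two parts of Theorem 1 for $t=(1\pm\varepsilon)t_*$.

Let $t=(1+\varepsilon)t_*$, and count samples with multiplicity. A slice of codimension $c$ receives $t_c=t/m^c$ samples on average. Note that $t_k\ge r\ge k\log m$.

Put $D^+=(1-\eta)^{-n-1}D$ and $u^+=D^+/m^k$. Fix $\eta$ so small that

$$u^+\le(1-\varepsilon/2)m,\qquad m\log\frac1{1-u^+/m}\le(1+\varepsilon/4)v.\tag{6}$$

By Lemma 4, it suffices to show that whp the kernel is zero for every rounded $T$ with $|T|\le D^+$, using generic bases. For these $T$, nonzero local words occur only in codimension $c\le k$.

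Passing to subsequences, we assume that $u$ is bounded or tends to infinity. We also assume that $u/m$ tends to zero or is bounded away from zero.

**Lemma 8.** *For each $\delta>0$ there is $\theta>0$ such that whp the following holds for all these $T$ and all slices $\sigma$ of codimension $c\le k$. Every local word on $\sigma$ with at least $\delta|\sigma|$ nonzero entries is nonzero at more than $\theta t_c$ samples.*

*Proof.* Call such a word dense.

*Case 1: $c<k$, or $u/m$ is bounded away from zero.* Here $t_c=\Omega(m)$. Fix $T$ and $\sigma$, and put $w=\lfloor D^+/m^c\rfloor$.

After $t'=\lfloor(1-\varepsilon/4)t_c\rfloor$ independent uniform samples in $\sigma$, the kernel in $W(T_J)$ has expected dimension $o(t_c)$. If $u\to\infty$, this follows from (6) and Proposition 5 with $\kappa=k+1-c$.

If $u$ is bounded, then $k\ge1$ and $t'/w\to\infty$, and we use the Fourier bases. The orthogonal projector onto a $j$-dimensional kernel has trace $j$ and diagonal entries at most $w/|\sigma|$. So the next sample lowers the dimension with probability at least $j/w$. The expected final dimension is at most $w(1-1/w)^{t'}=o(w)$.

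Changing one sample changes the dimension by at most one. By McDiarmid's inequality, the dimension is at most $\delta\varepsilon t_c/32$ except with probability $e^{-\Omega(t_c)}$.

Now draw $\lfloor\varepsilon t_c/8\rfloor$ more samples. While the kernel contains a dense word, each lowers its dimension with conditional probability at least $\delta$. A Chernoff bound gives a constant $b>0$ such that, for any fixed number of samples that is at least $(1-\varepsilon/8)t_c$, a dense word vanishes on all of them with probability at most $e^{-bt_c}$.

Except with probability $e^{-\Omega(t_c)}$, the actual number of samples in $\sigma$ lies between $(1-\varepsilon/16)t_c$ and $2t_c$. Condition on this number. Choose $\theta\le\varepsilon/16$ so small that there are at most $e^{bt_c/2}$ ways to delete at most $\theta t_c$ samples. A union bound over the deletions, the slices and the $\exp(O(\log^nm))$ rounded sets finishes this case.

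*Case 2: $c=k$ and $u=o(m)$.* Here $t_k=(1+\varepsilon)r=o(m)$. Choose $0<b<1/4$ with $I(1+\varepsilon,4b)\ge1+\varepsilon/2$. Set

$$\theta=\varepsilon b/8,\qquad y=(1+\varepsilon/4)v+2\theta t_k.$$

We first show that whp every slice of codimension $k$ has at least $y$ samples. For $k=0$ we have $r=v\to\infty$, and this is the law of large numbers. For $k\ge1$, use the Poisson lower tail bound $e^{-I(t_k,y)}$. The function $I$ is homogeneous and decreases in its second argument.

- If $v\ge br$, then $y\le(1+\varepsilon)v$, so $I(t_k,y)\ge(1+\varepsilon)k\log m$.
- If $v<br$, then $y\le4br$, so $I(t_k,y)\ge(1+\varepsilon/2)k\log m$.

In either case a union bound over the $O(m^k)$ slices applies.

Each of the first $\lceil y\rceil$ samples in a slice shares a free coordinate with an earlier one with conditional probability $o(1)$. So the probability that at least $\theta t_k$ of them do so is at most $2^{\lceil y\rceil}o(1)^{\theta t_k}=o(m^{-k})$.

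Thus whp every slice has more than $u^++\theta t_k$ samples that differ pairwise in all free coordinates. Since $|T_J|\le u^+$, fact (A1) shows that a nonzero local word vanishes on fewer than $u^+$ of them. ∎

For a family $\mathcal F$ of slices, let $t(\mathcal F)$ be the sum of their expected sample counts.

**Lemma 9.** *For each $\theta>0$ there is $\beta(\theta)\in(0,1)$ such that whp the following holds. Let $J,J'$ be incomparable sets of size at most $k$. Let $\mathcal F,\mathcal F'$ be families of slices of types $J,J'$ inside one slice of type $J\cap J'$, each covering at most a fraction $\beta$ of it. Then at most $\theta\,(t(\mathcal F)+t(\mathcal F'))$ samples are covered by both families.*

*Proof.* We may assume that $k\ge1$ and that both families are nonempty. Put $j=|\mathcal F|+|\mathcal F'|$ and $S=t(\mathcal F)+t(\mathcal F')$, so that $S\ge j\log m$.

Within the common slice, the two families constrain disjoint coordinates. The number of doubly covered samples is therefore Poisson with mean at most $\beta S$. For small $\beta$, it exceeds $\theta S$ with probability at most

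$$(e\beta/\theta)^{\theta S}\le m^{-3nj}.$$

There are at most $4^nj\,m^{nj}$ choices of families with a given $j$. Sum over $j$. ∎

**Completion of the proof.** Set $\gamma_k=1$. For $c=k,k-1,\dots,0$, define in turn:

- $\delta_c=\gamma_c/(2C_0)$, with $C_0$ from Lemma 7;
- $\theta_c$, by applying Lemma 8 to $\delta_c$;
- $\theta'_c=4^{-n-1}\min_{c'\ge c}\theta_{c'}$;
- $\gamma_{c-1}=\beta(\theta'_c)\,\gamma_c$, if $c\ge1$.

Then $\gamma_0<\dots<\gamma_k=1$. Assume the conclusions of Lemmas 8 and 9 for these finitely many constants.

Suppose that $0\ne f\in W(T)$ vanishes on all samples. Write $f=\sum_{\sigma\in\mathcal F}f_\sigma$ as a sum of nonzero local words on distinct slices, minimizing the cost

$$\sum_{\sigma\in\mathcal F}\gamma_{\operatorname{codim}\sigma}\,|\sigma|.$$

Such decompositions exist, because $f$ is itself a local word on the whole grid. Let $\mathcal F_J$ be the members of type $J$. Minimality has three consequences.

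1. No member contains another, since we could merge them.
2. A word $f_\sigma$ in codimension $c$ has at least $\delta_c|\sigma|$ nonzero entries. Otherwise, for large $m$, Lemma 7 would replace it at a cost below $\gamma_c|\sigma|$.
3. Inside a slice of codimension $i<|J|$, the members of $\mathcal F_J$ cover a fraction at most $\gamma_i/\gamma_{|J|}\le\beta(\theta'_{i+1})$. Otherwise merging them into that slice would lower the cost.

Count the pairs consisting of a member $\sigma$ and a sample at which $f_\sigma\ne0$. By property 2 and Lemma 8, their number exceeds

$$\sum_J\theta_{|J|}\,t(\mathcal F_J).\tag{7}$$

Since $f$ vanishes on the samples, the sample in each such pair lies in a second member. By property 1, the types $J,J'$ of the two members are incomparable.

By property 3, Lemma 9 applies in every slice of type $J\cap J'$. Summing over these slices and over ordered incomparable pairs of types, the number of pairs is at most

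$$\sum_{J,J'}\theta'_{|J\cap J'|+1}\big(t(\mathcal F_J)+t(\mathcal F_{J'})\big)\le2^{n+1}4^{-n-1}\sum_J\theta_{|J|}\,t(\mathcal F_J).$$

Here we used $|J|,|J'|\ge|J\cap J'|+1$. This contradicts (7), so the kernel is zero. ∎

## F PROOF OF THEOREM 1(b)

Use Poisson intensity $(1-\varepsilon)t_*$. Along subsequences there are two cases.

*Case 1: $k=0$ or $v/\log m\to\infty$.* Then $r\sim v$. Fix $J$ with $|J|=k+1$. The number of occupied slices of type $J$ is binomial with mean

$$m^{k+1}\Big(1-(1-u/m)^{1-\varepsilon+o(1)}\Big)\le(1-\varepsilon')D$$

for some $\varepsilon'>0$, because $u/m\le1-\varepsilon$. So whp the projection of $\Lambda$ onto the modes in $J$ has fewer than $D$ points.

For any separable basis, some nonzero combination of $D$ atoms in these modes vanishes on that projection. Its tensor product with one atom in the remaining modes is the required signal.

*Case 2: $k\ge1$ and $v=O(\log m)$.* Then $r=\Theta(\log m)$ and $v=u+o(1)$. Fix $J$ with $|J|=k$, and put $y=\lfloor u\rfloor-1$. The $m^k$ slices of type $J$ have independent $\mathrm{Poisson}((1-\varepsilon)r)$ sample counts.

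If $y\ge(1-\varepsilon)r$, each count is at most $y$ with probability bounded away from zero. Otherwise, Stirling's formula bounds this probability below by

$$m^{-o(1)}e^{-I((1-\varepsilon)r,\,y)}\ge m^{-(1-\varepsilon)k-o(1)}.$$

This inequality uses $y\ge(1-\varepsilon)v-3$, the homogeneity of $I$, and the monotonicity and uniform continuity of $I(1,\cdot)$ on $[0,1]$. Hence whp some slice $\{x\}\times[m]^{J^c}$ has fewer than $\lfloor u\rfloor$ samples.

For any separable basis, some nonzero combination $h$ of $\lfloor u\rfloor$ atoms in the modes $J^c$ vanishes on those samples. Then $\delta_x\otimes h$ is nonzero and vanishes on $\Lambda$. It has at most $m^k\lfloor u\rfloor\le D$ nonzero coefficients. ∎
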